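# Confidence Bounds without the Eluder Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence bounds for a general function class when the contexts are adversarial and outcomes are seen only for actions chosen by an arbitrary decision maker. Known constructions pay for the eluder dimension, which can be linear in the size $N$ of the class. We show that this price disappears when validity is required on average over all rounds and all actions, including those that are never observed. With $K$ actions, $T$ rounds and $m$ observations per round, the optimal product of total underestimation and observed overestimation is $\Theta(mKT\log N)$ for large classes. One deterministic forecaster attains the whole tradeoff. For infinite classes, nontrivial error bars exist exactly when the class is online learnable. As applications, we obtain a black-box conversion of monotone online algorithms to bandit feedback, and a competitive ratio arbitrarily close to the optimal $2K-1$ for metrical task systems with bandit feedback. The construction adapts the optimistic posterior analysis of Neu, Papini, and Schwartz (2024).

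**Keywords:** confidence bounds, eluder dimension, contextual bandits, optimistic posterior, competitive analysis.

## 1 Introduction

Confidence bounds let us separate learning from decision making. They should be valid for every action, and they should become tight on whichever actions are actually taken. Given such bounds, one can often take an algorithm designed for known rewards and feed it optimistic estimates instead. This is how approximation algorithms are turned into combinatorial bandit algorithms (Chen et al., 2013), and how online allocation rules are combined with learning (Cheung et al., 2022).

For general function classes, the width of the known bounds is governed by the *eluder dimension* (Russo and Van Roy, 2013). This can be exponentially larger than the $\log N$ that suffices for prediction, and methods based on valid confidence sets can indeed fail (Foster et al., 2018). Optimal methods for general classes therefore take control of the actions, through an exploration rule designed for the objective at hand (Foster and Rakhlin, 2020; Foster et al., 2021). This leaves a basic question: *what confidence bounds can be provided for a general class, under adversarial contexts, when someone else picks the actions?*

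Versions of this question have come up repeatedly. The reduction of Abernethy et al. (2013) needs a predictor that knows when it is accurate, and these are available only for restricted classes. Xu and Zeevi (2020) ask whether optimism can be made optimal for general classes, and answer with bounds on policies that require i.i.d. contexts. Bengio et al. (2024) give Bayesian upper bounds on the risk of an agent's actions under dependent data, and leave open how to control their overcautiousness.

We answer the question by determining the optimal tradeoff between validity and tightness, up to constant factors. Our forecaster announces an estimate and an error bar for every action. The squared standardized errors average to a constant over *all* actions, while the squared error bars of the observed actions sum to $O(m\log N)$. The eluder dimension plays no role. A matching lower bound shows that some averaging is unavoidable.

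The key idea comes from optimistic information-directed sampling (Neu et al., 2024), which builds on Zhang (2022). That analysis tilts a posterior so that a single potential controls two things: the information gain, and the posterior's error on a quantity that is never observed. There, the unobserved quantity is the optimal loss. We take it to be *the failure of the posterior's own error bars*. The information gain then becomes a confidence radius, and the decision rule drops out of the analysis.

The closest precursor is the deterministic apple tasting algorithm of Chase and Mehalel (2024). It raises the weight of experts that disagree with its prediction in rounds without feedback, and balances false positives against false negatives for a single binary label per round. Our method extends this mechanism to noisy real-valued outcomes, many actions, two-sided bounds and observations chosen by others. Related relaxations appear in work on abstention (Sayedi et al., 2010; Goldwasser et al., 2020), and coverage on average goes back to Wahba (1983).

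**Notation.** We write $x_+=\max\{x,0\}$, and $Q[g]$ for the mean of $g$ under a distribution $Q$. The map $\mathrm{clip}$ is the projection onto $[0,1]$. Logarithms are natural.

## 2 Preliminaries

Let $\mathcal A$ be a set of $K$ actions and let $1\le m\le K$. In each round $t=1,\dots,T$:

- the environment reveals a context $X_t\in\mathcal X$;
- the forecaster announces an estimate $\bar f_t(a)\in[0,1]$ and an error bar $\sigma_t(a)>0$ for each $a\in\mathcal A$;
- a decision maker selects a possibly empty set $S_t\subseteq\mathcal A$ with $|S_t|\le m$;
- outcomes $Y_t(a)\in[0,1]$ are revealed for $a\in S_t$.

Each action has a true mean $f_t^*(a)\in[0,1]$, fixed before the outcomes are drawn. Conditionally on everything that precedes the outcomes of round $t$, each $Y_t(a)$ has mean $f_t^*(a)$. Outcomes within a round may be correlated.

The forecaster knows a class $f:\Theta\times\mathcal X\times\mathcal A\to[0,1]$, and we write $f_t(\theta,a)=f(\theta,X_t,a)$. The problem is *realizable* if $f_t^*=f_t(\theta_0,\cdot)$ for a fixed $\theta_0$ and all $t$. It is *$\varepsilon$-realizable* if almost surely some $\theta_0$, which may depend on the entire interaction, satisfies $|f_t(\theta_0,a)-f_t^*(a)|\le\varepsilon$ for all $t$ and $a$. The environment and the decision maker may use the full history and may know the true means.

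We measure validity, width and prediction error by

$$
Z_T=\frac1{KT}\sum_{t=1}^T\sum_{a\in\mathcal A}\frac{(f_t^*(a)-\bar f_t(a))^2}{\sigma_t^2(a)},\qquad
W_T=\sum_{t=1}^T\sum_{a\in S_t}\sigma_t^2(a),\qquad
E_T=\sum_{t=1}^T\sum_{a\in S_t}(f_t^*(a)-\bar f_t(a))^2 .
$$

For upper bounds $U_t(a)$ announced before $S_t$ is selected, the corresponding measures are the total underestimation and the observed overestimation:

$$
\mathrm{UE}_T=\sum_{t=1}^T\sum_{a\in\mathcal A}\bigl(f_t^*(a)-U_t(a)\bigr)_+,\qquad
\mathrm{OE}_T=\sum_{t=1}^T\sum_{a\in S_t}\bigl(U_t(a)-f_t^*(a)\bigr)_+ .
$$

The difficulty is that $Z_T$ and $\mathrm{UE}_T$ include actions for which the forecaster receives no feedback.

## 3 Two existing notions of uncertainty

### 3.1 Confidence sets and the eluder dimension

The standard frequentist construction keeps every parameter that fits the data nearly as well as the best one, and reports the range of their predictions. All these intervals are valid with high probability. For $m=1$, their squared widths on the observed actions sum to $\widetilde O(d_{\mathrm E}\log N)$, where $d_{\mathrm E}$ is the eluder dimension (Russo and Van Roy, 2013).

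The weakness is that a single dissenting parameter keeps an interval wide. If a new parameter dissents in every round, the intervals stay wide for $N-1$ rounds. The same obstacle arises in "knows what it knows" learning (Li et al., 2011).

### 3.2 Posterior variance and the optimistic posterior

A Bayesian forecaster can report the posterior mean and standard deviation. Suppose that $m=1$, that $\theta_0$ is drawn from a uniform prior, and that contexts and decisions carry no extra information about it. Then each squared standardized error has mean at most one. By Pinsker's inequality, the variances of the observed actions sum to at most $\frac12\log N$ in expectation (cf. Russo and Van Roy, 2016). These are the guarantees we want for a fixed $\theta_0$.

Neu et al. (2024) make the Bayesian *regret* analysis valid for a fixed $\theta_0$, by favoring parameters that promise a good optimal value. This does not make the error bars valid. Suppose that action 1 has mean reward $1$ under every parameter, and that action 2 has mean $1/2$ under $\theta_0$ and $0$ under all others. If only action 1 is observed, both the ordinary and the optimistic posterior stay uniform. The squared standardized error of action 2 is then $N-1$ forever.

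## 4 The contrarian posterior

We instead favor the parameters under which our current error bars would be wrong. Given a distribution $Q_t$ on a countable set $\Theta$ and a parameter $\lambda>0$, define

$$
\bar f_t(a)=Q_t[f_t(\cdot,a)],\qquad v_t(a)=Q_t\bigl[(f_t(\cdot,a)-\bar f_t(a))^2\bigr],\qquad \sigma_t^2(a)=v_t(a)+\lambda. \tag{1}
$$

The *dissent* of a parameter $\theta$ is

$$
z_t(\theta)=\frac1K\sum_{a\in\mathcal A}\frac{(f_t(\theta,a)-\bar f_t(a))^2}{\sigma_t^2(a)} .
$$

It can be computed without any feedback, and by construction

$$
Q_t[z_t]\le1\qquad\text{and}\qquad 0\le\lambda z_t\le1. \tag{2}
$$

> **Algorithm 1: Contrarian error bars**
>
> **Input:** prior $Q_1$, parameter $\lambda$. **For** $t=1,\dots,T$:
>
> 1. Observe $X_t$ and announce $\bar f_t$ and $\sigma_t$ from (1).
> 2. Observe $S_t$ and its outcomes.
> 3. Update
> $$Q_{t+1}(\theta)\propto Q_t(\theta)\exp\Bigl(\frac\lambda2 z_t(\theta)-\frac1{8m}\sum_{a\in S_t}\bigl(f_t(\theta,a)-Y_t(a)\bigr)^2\Bigr).$$

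A parameter that dissents often gains weight until the error bars accommodate it. By (2), the tilt raises the logarithm of the total weight by only $O(\lambda)$ per round. With $\lambda$ of order $(\log N)/T$, its total cost is comparable to that of the prior.

## 5 Main results

### 5.1 Worst-case bounds

The main case of our first theorem is a realizable class of size $N$ with the uniform prior.

**Theorem 1.** *Assume $\varepsilon$-realizability with $Q_1(\theta_0)\ge1/N$. Let $\delta\in(0,1)$, $\Lambda=\log(2N/\delta)+T\varepsilon^2$ and $\lambda=\Lambda/T$. For every environment and decision maker, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
Z_T\le11,\qquad W_T\le51\,m\Lambda,\qquad E_T\le36\,m\Lambda. \tag{3}
$$

The proof is in Section 6.1. By Markov's inequality, for every $\beta>0$, at most a fraction $11/\beta^2$ of the $KT$ intervals $\bar f_t(a)\pm\beta\sigma_t(a)$ miss the true mean. For decision making, a bonus proportional to the variance is more useful.

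**Corollary 1.** *Whenever (3) holds, for every $\mu>0$ the bounds $U_t(a)=\mathrm{clip}\bigl(\bar f_t(a)+\mu\sigma_t^2(a)-1/\mu\bigr)$ satisfy*

$$
\mathrm{UE}_T\le\frac{4KT}{\mu}\qquad\text{and}\qquad \mathrm{OE}_T\le60\,\mu m\Lambda .
$$

Lower confidence bounds follow by symmetry. The next theorem shows that this tradeoff is optimal up to constants, even for randomized forecasters, i.i.d. contexts and noiseless outcomes.

**Theorem 2.** *There are universal constants $c,N_0>0$ with the following property. Let $N\ge\max\{T^2,N_0\}$ and $24\le\mu\le T/\log N$. There is a class of size $N$ such that, for every forecaster of upper bounds, some realizable environment and some decision maker force*

$$
\mathrm{UE}_T\ge\frac{cKT}{\mu}\qquad\text{or}\qquad \mathrm{OE}_T\ge c\,\mu m\log N
$$

*with probability at least $1/2$.*

The proof is in Appendix A.1. Taking $\mu=T/\log N$ shows that bounds which are always valid must overestimate by order $mT$.

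### 5.2 Online problems with bandit feedback

Consider an online problem in which one builds a sequence $\pi=(S_1,\dots,S_T)$, subject to arbitrary constraints across rounds. The payoff $R(\pi;u)$ depends on a table of values $u=(u_t(a))\in[0,1]^{T\times K}$. Both the constraints and the payoff may depend on the contexts. We assume that the payoff is monotone and Lipschitz in the selected entries:

$$
R(\pi;u)-R(\pi;u')\le\sum_{t=1}^T\sum_{a\in S_t}\bigl(u_t(a)-u_t'(a)\bigr)_+ . \tag{4}
$$

**Corollary 2.** *Let $\alpha\in(0,1]$. Suppose that a deterministic algorithm, which sees $X_t$ and $u_t$ before selecting $S_t$, always achieves $R(\pi;u)\ge\alpha\max_{\pi'}R(\pi';u)-b$. Run it on the bounds of Corollary 1 with $\mu=\sqrt{KT/(15m\Lambda)}$. Whenever (3) holds,*

$$
R(\pi;f^*)\ge\alpha\max_{\pi'}R(\pi';f^*)-b-31\sqrt{mKT\Lambda}.
$$

One example is the contextual combinatorial semi-bandit with any monotone reward that is $1$-Lipschitz in the $\ell_1$ norm of the selected means. One call per round to a deterministic $\alpha$-approximation algorithm gives $\alpha$-regret $O(\sqrt{mKT\log(N/\delta)})$. This extends the rate for additive rewards (Qin and Zhang, 2026) to nonlinear rewards and approximate optimization.

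Another example is budgeted allocation (Mehta et al., 2007), with payoff $\sum_a\min\{B_a,\sum_{t:a\in S_t}u_t(a)\}$. Every deterministic competitive guarantee for this problem carries over to general classes.

### 5.3 First-order bounds

Competitive analysis asks for an additive term that does not grow with $T$. We can achieve this for metrical task systems. Here $\mathcal A$ carries a metric $\rho$ of diameter $D$, and the learner starts at $A_0$. After seeing $X_t$, it moves to $A_t$, is charged $\rho(A_{t-1},A_t)+f_t^*(A_t)$, and observes only $Y_t(A_t)$. Let $\mathrm{ALG}_T$ be its total charge, and let $\mathrm{OPT}_T$ be the least total charge of any path from $A_0$ on the same contexts.

We use the following theorem of Borodin, Linial, and Saks (1992). If each cost vector is revealed before the move, some deterministic algorithm always pays at most $(2K-1)\mathrm{OPT}_T+b$, where $b$ depends only on the metric. No deterministic algorithm has a smaller ratio.

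**Theorem 3.** *Assume realizability with $Q_1(\theta_0)\ge1/N$, and let $\eta\in(0,1]$. There is a deterministic algorithm with bandit feedback such that, with probability at least $1-\delta$, for all $T$,*

$$
\mathrm{ALG}_T\le(1+\eta)(2K-1)(\mathrm{OPT}_T+D)+b+\frac{480K\log(N/\delta)}{\eta}.
$$

The proof is in Section 6.3. Ramesh et al. (2022) combined task systems with kernel confidence bounds. To our knowledge, Theorem 3 is the first such guarantee for general classes with logarithmic dependence on $N$.

### 5.4 Infinite parameter spaces

Consider a complete binary tree whose internal nodes are labeled by triples $(x,a,r)$. It is *$\varepsilon$-shattered* if for every path $\omega\in\{\pm1\}^d$, some $\theta$ satisfies $\omega_i(f(\theta,x_i,a_i)-r_i)\ge\varepsilon/2$ at each node $i$ of that path. The largest depth of such a tree is the *sequential fat-shattering dimension* $d_\varepsilon$. Its finiteness at all scales characterizes online learnability (Rakhlin et al., 2015).

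**Theorem 4.** *Assume realizability and let $\varepsilon\in(0,1]$.*

*(a) If $d_\varepsilon<\infty$, some deterministic forecaster satisfies (3) with probability at least $1-\delta$, where*
$$\Lambda=d_\varepsilon\log(1+2KT/\varepsilon)+\log(2/\delta)+T\varepsilon^2 .$$

*(b) If $d_\varepsilon=\infty$, then for every $z>0$ and every forecaster, there are an environment and a decision maker with*
$$\mathbb P\Bigl[Z_T\le z\ \text{ and }\ W_T\le\frac{\varepsilon^2T}{256\,zK}\Bigr]\le(2/e)^{T/8}.$$

The proof is in Appendix A.2. Letting $\varepsilon$ tend slowly to zero in (a), we conclude that $Z_T=O(1)$ and $W_T=o(T)$ are achievable if and only if the class is online learnable.

### 5.5 Linear and kernel classes

The dissent is quadratic in a linear parameter, so the tilt preserves Gaussian distributions. This suggests an efficient variant. It turns out to be least squares with *directional forgetting* (Kulhavý and Kárný, 1984), applied to all offered actions whether or not they are observed.

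Let $m=1$ and $f_t^*(a)=\langle\theta_0,\phi_t(a)\rangle$, with nonzero features in a Hilbert space and $\|\theta_0\|\le B$. Let $\gamma$ bound $\log\det(I+\sum_i\phi_i\phi_i^\top)$ over all sequences of at most $T$ features.

**Theorem 5.** *Suppose that $\Lambda=B^2+\gamma+\log(1/\delta)\le T/2$. There is a deterministic forecaster, using $\mathrm{poly}(K,T)$ arithmetic operations and kernel evaluations, such that with probability at least $1-\delta$,*
$$Z_T\le4,\qquad W_T\le5\Lambda,\qquad E_T\le9\Lambda .$$

The forecaster and the proof are in Appendix A.3. In particular, (3) and both corollaries hold.

Vakili et al. (2021) asked whether the factor $\sqrt\gamma$ in online kernel confidence intervals can be removed. For pointwise validity it cannot (Lattimore, 2023; Hu and Simchi-Levi, 2026). Theorem 5 shows that it can for validity on average, after modifying the estimator.

## 6 Analysis

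Our upper bounds follow the pattern of the optimistic posterior lemmas of Neu et al. (2024). One potential bounds the tilt at the true parameter plus the information gain, in terms of the prior mass and the posterior mean of the tilt.

### 6.1 The proof of Theorem 1

For a table $h=(h_t(a))$, write

$$\mathcal L(h)=\sum_t\sum_{a\in S_t}(h_t(a)-Y_t(a))^2,\qquad \mathcal E(h)=\sum_t\sum_{a\in S_t}(h_t(a)-f_t^*(a))^2 .$$

Let $f^\theta$ be the table with entries $f_t(\theta,a)$. The first lemma holds for every sequence of outcomes.

**Lemma 1.** *For every $\theta$ with $Q_1(\theta)>0$,*

$$
\lambda\sum_{t}z_t(\theta)+\frac1{11m}\sum_t\sum_{a\in S_t}v_t(a)+\frac{\mathcal L(\bar f)-\mathcal L(f^\theta)}{4m}\le2\log\frac1{Q_1(\theta)}+2\lambda T .
$$

*Proof.* Fix $y\in[0,1]$ and let $\varphi(u)=e^{-(u-y)^2/4}$. On $[0,1]$,

$$\varphi''(u)=\Bigl(\frac{(u-y)^2}{4}-\frac12\Bigr)\varphi(u)\le-\frac{e^{-1/4}}4\le-\frac2{11}.$$

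Taylor's theorem around $\bar f_t(a)$ and the bound $\varphi\le1$ give

$$
Q_t[\varphi(f_t(\cdot,a))]\le\varphi(\bar f_t(a))-\frac{v_t(a)}{11}\le\varphi(\bar f_t(a))\,e^{-v_t(a)/11}. \tag{5}
$$

Let $C_t$ be the normalizing constant of the update. Apply Cauchy–Schwarz, and then Hölder's inequality with $m$ factors, of which $m-|S_t|$ equal one. This gives

$$
C_t^2\le Q_t[e^{\lambda z_t}]\prod_{a\in S_t}Q_t\Bigl[e^{-(f_t(\cdot,a)-Y_t(a))^2/4}\Bigr]^{1/m}.
$$

Since $e^x\le1+2x$ on $[0,1]$, the first factor is at most $e^{2\lambda}$ by (2). Using (5) for the others,

$$
2\log C_t\le2\lambda-\frac1m\sum_{a\in S_t}\Bigl(\frac{(\bar f_t(a)-Y_t(a))^2}{4}+\frac{v_t(a)}{11}\Bigr).
$$

On the other hand, $Q_{T+1}(\theta)\le1$ means that

$$
\lambda\sum_tz_t(\theta)-\frac{\mathcal L(f^\theta)}{4m}\le2\log\frac1{Q_1(\theta)}+2\sum_t\log C_t .
$$

Combining the last two displays proves the lemma. ∎

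The second lemma is a standard concentration bound.

**Lemma 2.** *Suppose that each $h_t\in[0,1]^K$ is determined before the outcomes of round $t$, and let $\iota>0$. Each of the two inequalities below holds with probability at least $1-e^{-\iota}$:*

$$
\tfrac12\mathcal E(h)-m\iota\ \le\ \mathcal L(h)-\mathcal L(f^*)\ \le\ \tfrac32\mathcal E(h)+m\iota .
$$

*Proof.* We have $\mathcal L(h)-\mathcal L(f^*)=\mathcal E(h)-m\sum_t\Delta_t$, where

$$\Delta_t=\frac2m\sum_{a\in S_t}(h_t(a)-f_t^*(a))(Y_t(a)-f_t^*(a)).$$

Let $e_t=\frac1m\sum_{a\in S_t}(h_t(a)-f_t^*(a))^2$. Conditionally, $\Delta_t$ is centered, and by Cauchy–Schwarz it lies in an interval of length at most $2\sqrt{e_t}$. By Hoeffding's lemma, $\exp\sum_t(\pm\Delta_t-e_t/2)$ has expectation at most one for either fixed sign. Markov's inequality finishes the proof. ∎

Now set $\iota=\log(2N/\delta)$. Apply the lower bound of Lemma 2 to $\bar f$, and the upper bound to each of the at most $N$ parameters with prior mass at least $1/N$. With probability at least $1-\delta$, all these inequalities hold. Since $\mathcal E(f^{\theta_0})\le mT\varepsilon^2$, they imply

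$$
\mathcal L(\bar f)-\mathcal L(f^{\theta_0})\ge\tfrac12E_T-2m\iota-\tfrac32mT\varepsilon^2\ge\tfrac12E_T-2m\Lambda .
$$

Lemma 1 with $\lambda T=\Lambda$ then yields

$$
\lambda\sum_tz_t(\theta_0)+\frac1{11m}\sum_t\sum_{a\in S_t}v_t(a)+\frac{E_T}{8m}\le\frac92\Lambda .
$$

All three terms are nonnegative. Hence $E_T\le36m\Lambda$ and $W_T\le\frac{99}2m\Lambda+mT\lambda\le51m\Lambda$. Finally, since $\sigma_t^2(a)\ge\lambda\ge\varepsilon^2$,

$$Z_T\le\frac2T\sum_tz_t(\theta_0)+\frac{2\varepsilon^2}{\lambda}\le11 .$$

This proves Theorem 1. ∎

### 6.2 The proofs of Corollaries 1 and 2

Clipping cannot increase either error, so we may ignore it. Write $x=f_t^*(a)-\bar f_t(a)$ and $\sigma=\sigma_t(a)$. The inequality of arithmetic and geometric means gives

$$
\Bigl(x-\mu\sigma^2+\frac1\mu\Bigr)_+\le\frac{x^2}{4\mu\sigma^2}+\frac1\mu,\qquad
\Bigl(\mu\sigma^2-x-\frac1\mu\Bigr)_+\le\mu\sigma^2+\frac{\mu x^2}4 .
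$$

Summing gives $\mathrm{UE}_T\le(Z_T/4+1)KT/\mu$ and $\mathrm{OE}_T\le\mu(W_T+E_T/4)$. This proves Corollary 1.

For Corollary 2, let $\pi^*$ be optimal for $f^*$. Using (4) twice, with the guarantee of the algorithm in between,

$$
R(\pi;f^*)\ge R(\pi;U)-\mathrm{OE}_T\ge\alpha R(\pi^*;U)-b-\mathrm{OE}_T\ge\alpha R(\pi^*;f^*)-b-\mathrm{UE}_T-\mathrm{OE}_T .
$$

With the stated $\mu$, the two errors sum to at most $8\sqrt{15mKT\Lambda}\le31\sqrt{mKT\Lambda}$. ∎

### 6.3 The proof of Theorem 3

We make two changes. As in the first-order analysis of Neu et al. (2024), we measure information by a Hellinger-type distance. We also tilt only by errors that can affect the offline optimum, so that the total tilt is bounded in terms of that optimum. Set

$$\kappa=\frac{\eta}{8K},\qquad\lambda=\frac\eta{48},\qquad\Lambda=\log(N/\delta).$$

**The algorithm.** Let $\psi_{t,a}(c)=Q_t[(c-f_t(\cdot,a))_+]$. The surrogate cost $L_t(a)$ is the largest $c\in[0,1]$ with $\psi_{t,a}(c)\le\kappa c$. Since $\psi_{t,a}$ is convex and vanishes at zero, this inequality holds on all of $[0,L_t(a)]$. The learner chooses $A_t$ by feeding $L_t$ to the algorithm of Borodin et al.

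Define the work function of the surrogate costs by

$$w_0(a)=\rho(A_0,a),\qquad w_t(a)=\min_{a'}\{w_{t-1}(a')+L_t(a')+\rho(a',a)\}.$$

Each $w_t$ is $1$-Lipschitz, so its increment $c_t(a)=w_t(a)-w_{t-1}(a)$ lies in $[0,L_t(a)]$. With the tilt $g_t(\theta)=\max_a(c_t(a)-f_t(\theta,a))_+\in[0,1]$ and the convention $0^0=1$, the update is

$$
Q_{t+1}(\theta)\propto Q_t(\theta)\,\bigl(1+\lambda g_t(\theta)\bigr)\,f_t(\theta,A_t)^{Y_t(A_t)/2}\,e^{-f_t(\theta,A_t)/2}.
$$

Let $h_t(\theta)=\bigl(\sqrt{f_t(\theta,A_t)}-\sqrt{f_t^*(A_t)}\bigr)^2$ and $H_t=Q_t[h_t]$.

**Lemma 3.** *With probability at least $1-\delta$, for all $T$,*
$$\frac\lambda2\sum_{t\le T}g_t(\theta_0)+\frac13\sum_{t\le T}H_t\le\Lambda+\lambda\sum_{t\le T}Q_t[g_t].$$

*Proof.* Write $p=f_t(\theta,A_t)$, $q=f_t^*(A_t)$, $Y=Y_t(A_t)$ and $r_t(\theta)=(p/q)^{Y/2}e^{-(p-q)/2}$. If $q=0$, then $Y=0$ almost surely and we read $r_t(\theta)=e^{-p/2}$.

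For $x\ge0$ we have $x^Y\le1+Y(x-1)$. Therefore the conditional mean of $r_t(\theta)$ is at most

$$(1+\sqrt{pq}-q)\,e^{-(p-q)/2}\le e^{-h_t(\theta)/2}\le1-h_t(\theta)/3 .$$

Define

$$M_T=\frac1{Q_{T+1}(\theta_0)}\prod_{t\le T}\bigl(1+\lambda g_t(\theta_0)\bigr)\,e^{H_t/3-\lambda Q_t[g_t]} .$$

Then $M_t/M_{t-1}=Q_t[(1+\lambda g_t)r_t]\,e^{H_t/3-\lambda Q_t[g_t]}$. The first factor has conditional mean at most $1+\lambda Q_t[g_t]-H_t/3$. So $M$ is a nonnegative supermartingale with $M_0\le N$.

By Ville's inequality, $\sup_TM_T\le N/\delta$ with probability at least $1-\delta$. Take logarithms, and use $Q_{T+1}(\theta_0)\le1$ and $\log(1+x)\ge x/2$ on $[0,1]$. ∎

**Lemma 4.** *In every round, $f_t^*(A_t)-L_t(A_t)\le4H_t/\kappa$.*

*Proof.* Write $q=f_t^*(A_t)$ and $L=L_t(A_t)$, and assume $q>L$. Let $c=\max\{L,q/2\}$. Maximality of $L$ and continuity give $\psi_{t,A_t}(c)\ge\kappa c$. For $0\le p<c$,

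$$(\sqrt q-\sqrt p)^2\ge\frac{(q-p)^2}{4q}\ge\frac{(q-c)(c-p)}q .$$

Hence $H_t\ge(q-c)\kappa c/q$. The claim follows from $q-c\ge(q-L)/2$ and $c\ge q/2$. ∎

We now work on the event of Lemma 3. The offline optimum for the surrogate costs is $\min_aw_T(a)$. Put $\Omega=\min_aw_T(a)+D$. Since $c_t(a)\le L_t(a)$ and $w_T(a)\le\Omega$,

$$\sum_tQ_t[g_t]\le\sum_t\sum_a\psi_{t,a}(c_t(a))\le\kappa\sum_a\sum_tc_t(a)\le\kappa K\Omega .$$

Lemma 3 therefore gives

$$
\sum_tg_t(\theta_0)\le\frac{96\Lambda}\eta+\frac{\eta\Omega}4,\qquad
\frac4\kappa\sum_tH_t\le\frac{96K\Lambda}\eta+\frac{\eta K\Omega}4. \tag{6}
$$

Along any path $(a_t)$ starting at $A_0$,

$$w_t(a_t)=w_{t-1}(a_t)+c_t(a_t)\le w_{t-1}(a_{t-1})+\rho(a_{t-1},a_t)+f_t^*(a_t)+g_t(\theta_0).$$

Summing along an optimal path and using (6), we get

$$(1-\eta/4)\,\Omega\le\mathrm{OPT}_T+D+96\Lambda/\eta .$$

The competitive guarantee on the surrogate costs, Lemma 4 and (6) give

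$$\mathrm{ALG}_T\le(2K-1)\Omega+b+\frac4\kappa\sum_tH_t\le(2K-1)\Bigl(1+\frac\eta4\Bigr)\Omega+b+\frac{96K\Lambda}\eta .$$

The theorem follows from $(1+\eta/4)/(1-\eta/4)\le1+\eta$ and $(1+\eta)(2K-1)\le4K$. ∎

## 7 Discussion

The eluder dimension is the price of making every confidence bound valid. For validity on average, online learnability is necessary and sufficient. We close with remarks on the scope of these results.

**Ordinary contextual bandits.** Playing the largest upper bound gives regret $O(\sqrt{KT\log N})$ with constant probability. This rate is not new, and the regularized rule of Neu et al. (2024) already attains it without randomizing its actions. For linear classes, a better dependence on $K$ is possible (Jin, 2026). The new feature of our guarantee is that it covers every action under every decision rule.

**Large action spaces.** Suppose that $f(\theta,x,a)=\langle g(\theta,x),\phi(x,a)\rangle$ in $\mathbb R^d$, with $g$ ranging over an arbitrary class. Replace $\frac1K\sum_a$ by $\frac1d\sup_a$ in $z_t$ and $Z_T$. By Cauchy–Schwarz, the supremum is at most the squared Mahalanobis distance of $g(\theta,X_t)$ from its mean under $Q_t$, whose expectation is at most $d$. So (2) still holds, and Theorem 1 follows with the same proof.

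**Randomized online algorithms.** Corollary 2 uses a guarantee that holds for every input sequence. It does not transfer competitive ratios that hold only against oblivious adversaries, because our bounds depend on past decisions.

**Computation.** For a general class, Algorithm 1 takes $O(NK)$ operations per round. We do not know whether comparable error bars can be computed from a regression oracle.

## Appendix A: Remaining proofs

### A.1 The proof of Theorem 2

**The instance.** Let $\Theta=\{1,\dots,N\}$, $\mathcal X=\{0,1\}^N$ and $f(\theta,x,a)=x(\theta)$, with noiseless outcomes. All coordinates of all contexts are independent Bernoulli variables with mean $p=1/\mu$. Set

$$k=\lfloor(\log N)/8\rfloor,\qquad n=\lfloor k\mu/12\rfloor\ge2k .$$

Call a round *high* if $U_t(a)\ge1/2$ for at least $K/2$ actions. In a high round with $X_t(\theta_0)=0$, the decision maker tosses a fair coin. On heads, it selects the first $\lceil m/2\rceil$ actions with $U_t(a)\ge1/2$. In every other case it selects nothing.

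Let $\mathbb P_\theta$ be the law of the interaction when $\theta_0=\theta$. Let $\mathbb P_\circ$ be the reference law under which the coin is tossed in every high round and all outcomes are zero.

**Some parameter is rarely covered.** Let $G_t(\theta)$ count the rounds $s\le t$ that are among the first $n$ high rounds and have $X_s(\theta)=1$. Let $B_\theta$ be the event $G_T(\theta)\ge k$.

The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_\circ$ changes only in high rounds with $X_s(\theta)=1$, where it is multiplied by $0$ or $2$. Stopping when $G_t(\theta)$ reaches $k$ gives

$$\mathbb P_\theta[B_\theta]\le2^k\,\mathbb P_\circ[B_\theta]. \tag{7}$$

Define weights $y_t(\theta)=4^{\min\{G_t(\theta),k\}}$ and their sum $\Phi_t$. The weights lie in $[1,N^{1/4}]$, and $p\ge(\log N)/T\ge N^{-1/2}$. Since $X_t$ is independent of the past, the multiplicative Chernoff bound gives

$$\mathbb P_\circ\Bigl[\sum_\theta y_{t-1}(\theta)X_t(\theta)>2p\,\Phi_{t-1}\Bigr]\le e^{-N^{1/4}/3}.$$

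Suppose that this deviation occurs in no round. Then $\Phi$ grows by a factor of at most $1+6p$ in each of the first $n$ high rounds, and is constant otherwise. Thus $\Phi_T\le Ne^{k/2}$, and $B_\theta$ holds for at most $Ne^{k/2}4^{-k}$ parameters. Averaging (7) over $\theta$, we find a $\theta_0$ with

$$\mathbb P_{\theta_0}[B_{\theta_0}]\le(\sqrt e/2)^k+2^kTe^{-N^{1/4}/3}\le1/6,$$

provided $N_0$ is large enough.

**Conclusion.** Under $\mathbb P_{\theta_0}$, draw the sequence of coins in advance. We have $pT\ge\log N\ge8k$ and $n-k\ge k$. For large $N_0$, Chernoff bounds show that each of the following has probability at least $5/6$:

- at least $pT/2$ rounds have $X_t(\theta_0)=1$;
- at least a quarter of the first $n-k$ coins are heads.

With probability at least $1/2$, both hold and $B_{\theta_0}$ fails. On this event there are two cases.

If there are at least $n$ high rounds, then at least $n-k$ of them have true mean zero. Each head contributes at least $m/4$ to $\mathrm{OE}_T$. Hence $\mathrm{OE}_T\ge m(n-k)/16\ge mn/32\ge c\mu m\log N$.

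Otherwise, fewer than $k$ rounds with true mean one are high. At least $pT/2-k\ge pT/4$ such rounds are not high, and each contributes at least $K/4$ to $\mathrm{UE}_T$. Hence $\mathrm{UE}_T\ge KT/(16\mu)$. ∎

### A.2 The proof of Theorem 4

**Part (a).** We use the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015), and include it for completeness. Order the $KT$ queries $(X_t,a)$ by round and then by action. Cover $[0,1]$ with $J\le2/\varepsilon$ bins $[(j-1)\varepsilon,j\varepsilon)$.

For a nonempty $V\subseteq\Theta$ and a query, let $V_j$ consist of the members of $V$ whose value falls in bin $j$. Two nonempty sets $V_j,V_{j'}$ with $|j-j'|\ge2$ cannot both have the same dimension as $V$. Otherwise, joining their trees under this query would give a deeper tree shattered by $V$. So there is a *default prediction* in $[0,1]$ within $\varepsilon$ of every bin that retains the full dimension.

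An expert is specified by at most $d_\varepsilon$ positions in the query sequence, each paired with a bin. It starts with $V=\Theta$. At a listed position with bin $j$, it predicts the left endpoint of that bin and replaces $V$ by $V_j$, if this set is nonempty. Elsewhere it makes the default prediction. There are at most $(1+KTJ)^{d_\varepsilon}$ experts.

For any query sequence, successively list the positions where the default prediction misses the true mean by more than $\varepsilon$, together with the correct bins. Each entry keeps $\theta_0$ in $V$ and lowers the dimension, so there are at most $d_\varepsilon$ entries. The corresponding expert is always accurate to within $\varepsilon$.

Regarding $(X_1,\dots,X_t)$ as the context, the problem is thus $\varepsilon$-realizable by the experts. Theorem 1 with the uniform prior proves (a).

**Part (b).** Take an $\varepsilon$-shattered tree of depth $T$ and a uniformly random path $\omega$, with nodes $(x_t,a_t,r_t)$. Let $\theta_0$ be the parameter attached to this path, let $X_t=x_t$, and use Bernoulli outcomes. Set $s^2=\varepsilon^2/(32zK)$. The decision maker selects $\{a_t\}$ if $\sigma_t(a_t)>s$, and nothing otherwise.

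View the sign of $\bar f_t(a_t)-r_t$ as a guess of $\omega_t$, breaking ties arbitrarily. On the event in (b), $W_T\le s^2T/8$, so at most $T/8$ rounds are observed. A wrong guess in an unobserved round contributes at least $\varepsilon^2/(4s^2)=8zK$ to $KTZ_T$, so there are at most $T/8$ such guesses. The event thus implies at most $T/8$ observations and at most $T/4$ wrong guesses.

If the outcomes were fair coins instead, the number of wrong guesses would be binomial with parameters $T$ and $1/2$. It would be at most $T/4$ with probability at most $e^{-T/8}$. Each observation multiplies the likelihood ratio of the true law to this reference law by at most two. The event therefore has probability at most $2^{T/8}e^{-T/8}$ on average over $\omega$, and hence for some fixed $\omega$. ∎

### A.3 The proof of Theorem 5

**The forecaster.** Let $\lambda=\Lambda/T\le1/2$, $\hat\theta_1=0$ and $V_1=I$. Write $s_t(a)=\|\phi_t(a)\|_{V_t^{-1}}$ and announce

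$$\bar f_t(a)=\mathrm{clip}\langle\hat\theta_t,\phi_t(a)\rangle,\qquad\sigma_t(a)=\min\{1,s_t(a)\}.$$

Let $x_t$ and $Y_t$ be the observed feature and outcome, both set to zero if $S_t$ is empty. Update

$$
V_t'=V_t-\frac\lambda K\sum_a\frac{\phi_t(a)\phi_t(a)^\top}{s_t^2(a)},\qquad
V_{t+1}=V_t'+x_tx_t^\top,\qquad
\hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}x_t\bigl(Y_t-\langle\hat\theta_t,x_t\rangle\bigr).
$$

All operators equal the identity on the orthogonal complement of the features seen so far. So their determinants are well defined, and all computations can be done with the Gram matrix of at most $KT$ features.

**The width.** We have $V_t'=V_t^{1/2}(I-M_t)V_t^{1/2}$, where $M_t$ is positive semidefinite with trace $\lambda$. Hence $V_t'$ is positive definite, and

$$\det V_t'\ge(1-\lambda)\det V_t\ge e^{-2\lambda}\det V_t .$$

Let $u_t=\|x_t\|^2_{(V_t')^{-1}}\ge\|x_t\|_{V_t^{-1}}^2$. Since $\det V_{t+1}=(1+u_t)\det V_t'$ and $V_{T+1}\preceq I+\sum_tx_tx_t^\top$,

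$$\sum_t\log(1+u_t)\le\gamma+2\Lambda\le3\Lambda. \tag{8}$$

Using $\min\{1,u\}\le\log(1+u)/\log2$, we obtain $W_T\le5\Lambda$.

**Validity and prediction error.** Define

$$P_t=\|\theta_0-\hat\theta_t\|_{V_t}^2,\qquad e_t=\langle\theta_0-\hat\theta_t,x_t\rangle,\qquad\xi_t=Y_t-\langle\theta_0,x_t\rangle,$$

$$\zeta_t=\frac1K\sum_a\frac{\langle\theta_0-\hat\theta_t,\phi_t(a)\rangle^2}{s_t^2(a)} .$$

Replacing $V_t$ by $V_t'$ lowers $P_t$ by exactly $\lambda\zeta_t$. Completing the square in the least-squares step then gives

$$
P_{t+1}=P_t-\lambda\zeta_t+\xi_t^2-\frac{(e_t+\xi_t)^2}{1+u_t}
=P_t-\lambda\zeta_t+\frac{u_t\xi_t^2}{1+u_t}-\frac{e_t^2+2e_t\xi_t}{1+u_t}.
$$

The noise $\xi_t$ is conditionally centered and lies in an interval of length one. As in Lemma 2, with probability at least $1-\delta$,

$$-\sum_t\frac{2e_t\xi_t}{1+u_t}\le\frac12\sum_t\frac{e_t^2}{1+u_t}+\log\frac1\delta .$$

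Sum the recursion and use $P_1\le B^2$, $P_{T+1}\ge0$, $\xi_t^2\le1$, $u/(1+u)\le\log(1+u)$ and (8). The result is

$$\lambda\sum_t\zeta_t+\frac12\sum_t\frac{e_t^2}{1+u_t}\le B^2+\log\frac1\delta+\gamma+2\Lambda=3\Lambda .$$

Clipping the estimate and the error bar increases each squared standardized error by at most one. Therefore $Z_T\le1+\frac1T\sum_t\zeta_t\le4$. Finally, $\min\{1,e^2\}\le(e^2+u)/(1+u)$ gives $E_T\le6\Lambda+3\Lambda=9\Lambda$. ∎
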